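# On Gradient Descent in Neural Ordinary Differential Equations: Training Finds the Inverse Modified Equation, but Need Not Stay There

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural ODE trained through a Runge–Kutta solver is believed to learn the inverse modified differential equation (IMDE) of that solver. The known theorems assume that training has already produced a small loss and a network that is analytic and bounded on a complex domain. Zhu, Jin, Zhu and Tang conjectured that training supplies this regularity by itself. We prove the conjecture over a long training window and obtain a convergence theorem with no hypothesis on the trained model. Plain gradient descent on all layers of a randomly initialized tanh network, with finitely many real samples, converges to the IMDE beyond all orders of the step size. With one hidden layer, accuracy $\varepsilon$ needs a width and a sample size only polylogarithmic in $1/\varepsilon$, down to $\varepsilon=\exp(-T^{-c})$, where $T$ is the data step. Polynomial width suffices at every fixed depth. We also prove that the conjecture fails for unlimited training. For Heun's method and $\dot y=1-y^2$, a single run first approaches the IMDE and later moves far from it in $C^2$.

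## 1. Introduction

Neural ordinary differential equations (Neural ODE) (Chen et al., 2018) are trained through a numerical solver, and the solver changes what is learned. Zhu et al. (2022a) described this change by the inverse modified differential equation (IMDE), a formal perturbation of the true equation whose numerical solution equals the true flow. In their experiments, trained networks follow the IMDE more closely than they follow the true system.

Their main theorem is conditional. It applies to a network that is analytic and bounded on a complex ball and has a small residual on a complex ball. Training uses finitely many real points and enforces neither property. The solver also makes the loss nonconvex in the vector field, and oscillatory fields far from the IMDE can fit the data exactly. Zhu et al. (2022a, Section 3.5) conjectured that implicit regularization provides the missing regularity. They listed the requirements on complex space as the first limitation of their analysis.

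In this paper we analyze the training algorithm itself. The main tool is a bound on the length of the optimization path that is polylogarithmic in the accuracy. A short path keeps the network smooth. On smooth fields the solver is close enough to the identity to exclude spurious critical points, and this in turn keeps the path short. Our results are as follows.

- Gradient descent keeps the network analytic and bounded, and converges to the truncated IMDE in $C^2$. This holds for every consistent Runge–Kutta method, uniformly in the number of solver steps, and for every fixed network depth.
- With one hidden layer, polylogarithmically many neurons and samples suffice. The attainable error is stretched-exponentially small in the width, the sample size and the inverse data step.
- The regularization can be temporary. In an explicit example, continued training drives the $C^2$ norm of the network above a multiple of $h^{-1/2}$, where $h$ is the solver step.

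### 1.1 Related Works

The IMDE is the modifying vector field of Chartier et al. (2007), brought to learning problems by Zhu et al. (2022a). Zhu et al. (2023) extended the conditional estimate to unrolled implicit schemes, under the same complex hypotheses.

For linear multistep methods the residual is affine in the vector field. Keller and Du (2021) and Du et al. (2022) bounded grid errors under auxiliary conditions, and the latter proposed implicit regularization as an explanation of their experiments. Zhu et al. (2022b) proved an IMDE estimate for these methods from real samples. It concerns global minimizers whose regularity is assumed or enforced by a penalty, and its sampling error is $N^{-1/(2D)}$ for $N$ samples in dimension $D$.

Terakawa et al. (2021) and Lu and Tsai (2025) studied solver artifacts through linear test equations. Chuharski et al. (2027) proved convergence of a collocation-based optimizer for the scalar test equation. Marion et al. (2024) studied a different implicit regularization, that of deep residual networks towards Neural ODE. We know of no earlier proof that gradient descent on a network finds the IMDE.

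Convergence for wide networks is usually proved by comparison with a linearized model (Jacot et al., 2018; Chizat et al., 2019). The comparison error is a power of the inverse width, which is much larger than the error we reach with one hidden layer. Ji and Telgarsky (2020) obtained polylogarithmic width for classification with a margin, using a fixed comparison parameter. Oymak and Soltanolkotabi (2019) bounded path lengths under a lower bound on the Jacobian. Our argument draws on both ideas, but needs no such lower bound and lets the comparison parameter change at every step.

Inequality (10) below is a variant of the tangential cone condition of Hanke et al. (1995). We also use norming sets in the manner of Jetter et al. (1999). The counterexample uses the rigidity of commuting interval maps, in the tradition of Kopell (1970).

## 2. Preliminaries

Let $\phi_t$ be the flow of $\dot y=f(y)$ in $\mathbb R^D$. A consistent Runge–Kutta method applied to a field $g$ is
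$$
v_i=x+h\sum_j a_{ij}\,g(v_j),\qquad \Phi_{h,g}(x)=x+h\sum_i b_i\,g(v_i),\qquad \sum_i b_i=1 .
$$
The solver is $(\Phi_{h,g})^S$, and $T=Sh$ is the data step. For implicit methods we take the stage solution near $x$ given by Lemma A.1.

Let $\Omega=[-R,R]^D$, and let $\mathcal B(\Omega,r)$ be its closed complex $r$-neighborhood in the maximum norm. Stages can leave $\Omega$, so we measure vector fields on the slightly larger cube
$$
U=[-R-\sqrt T,\,R+\sqrt T]^D,\qquad \|g\|_{C^j}=\max_{i\le j}\,\sup_U\|g^{(i)}\|_{\rm op}.
$$
We write $|\cdot|$ for Euclidean and Frobenius norms.

### 2.1 Neural ODE and Gradient Descent

For a vector $v$, put $\bar v=(v,1)$. A network with $L$ hidden layers of width $m$ is given by
$$
\psi^0(x)=x,\qquad \psi^l=m^{-1/2}\tanh\big(W^l\bar\psi^{l-1}\big),\qquad f_\theta=A\psi_W,\quad \psi_W=\psi^L .
$$
Its parameters are $\theta=(A,W)$, where $W=(W^1,\dots,W^L)$. The initial hidden weights are independent, with law $\mathcal N(0,\tau^2)$ in $W_0^1$ and $\mathcal N(0,1)$ in the other layers. The initial output matrix is arbitrary subject to $|A_0|\le1$. The choice $A_0=0$ starts the model at the identity map.

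The points $x_1,\dots,x_N$ are independent and uniform in $\Omega$. All parameters are trained, without any penalty or projection, by
$$
\theta_{k+1}=\theta_k-\eta\nabla\mathcal L(\theta_k),\qquad
\mathcal L(\theta)=\frac1{2NT^2}\sum_{i=1}^N\big|(\Phi_{h,f_\theta})^S(x_i)-\phi_T(x_i)\big|^2 .
$$

### 2.2 Inverse Modified Differential Equations

The IMDE is the unique formal series $f_h=\sum_{j\ge0}h^jf_j$ with $\Phi_{h,f_h}=\phi_h$. Write $f_h^J=\sum_{j\le J}h^jf_j$.

**Definition 2.1.** Given $r,M>0$, a deterministic field $g^*$ is an *$\varepsilon$-target* if it is holomorphic and bounded by $M$ on $\mathcal B(\Omega,r)$, real at real points, and satisfies
$$
\big|(\Phi_{h,g^*})^S-\phi_T\big|\le T\varepsilon\quad\text{on }\Omega .
$$

Suppose that $f$ is holomorphic and bounded on $\mathcal B(\Omega,2r)$. We use the following result of Zhu et al. (2022a, Lemma B.4). There are $M,C,\gamma,q>0$ and an index $K=K(h)$ such that, for small $h$,
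$$
|f_h^K|\le M,\qquad |\Phi_{h,f_h^K}-\phi_h|\le Ch\,e^{-\gamma/h^{1/q}}\quad\text{on }\mathcal B(\Omega,r).
$$
Summing these local errors over $S$ steps shows that, for small $T$,
$$
f_h^K\ \text{ is a }\ Ce^{-\gamma/h^{1/q}}\text{-target}. \tag{1}
$$
Likewise, by Taylor's theorem, $f_h^J$ is a $C_Jh^{J+1}$-target for each fixed $J$.

## 3. Main Results

### 3.1 Convergence of Gradient Descent

**Theorem 3.1.** Fix $D,R,r,M,L$ and a consistent Runge–Kutta method. There are constants $n_0,C_1,C_2$, independent of $S$, with the following property. Let $g^*$ be an $\varepsilon$-target with $n=\log(1/\varepsilon)\ge n_0$. Let $\tau\ge1$ and
$$
\Lambda\ge n\,\tau\exp\big(\tau^{-2}\log^2n\big). \tag{2}
$$
Assume that
$$
T,\ \eta\le\Lambda^{-C_2},\qquad N,\ m\ge\Lambda^{C_2}.
$$
If $L\ge2$, assume also that $\Lambda^{C_2}\varepsilon^{-2}\le m\le e^{\Lambda}$. Then, with probability at least $1-1/\Lambda$, the following hold for all $k$ with $\eta k\le\varepsilon^{-2}$.

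1. *Implicit regularization.* The field $f_{\theta_k}$ is holomorphic and bounded by $\Lambda^{C_1}$ on $\mathcal B\big(\Omega,(\Lambda\log m)^{-C_1}\big)$, and $\|f_{\theta_k}\|_{C^2}\le\Lambda^{C_1}$.
2. *Convergence.* For $k\ge1$,
$$
\|f_{\theta_k}-g^*\|_{C^2}\le\frac{\Lambda^{C_1}}{\sqrt{\eta k}} .
$$

*Proof.* See Appendix A. ∎

The first conclusion is a quantitative form of the conjectured regularization. The second identifies the learned field with no assumption on optimization or generalization error. The quantity $\Lambda$ can be polylogarithmic in $1/\varepsilon$, which gives the following statement about the IMDE.

**Corollary 3.2.** Let $f$ be real analytic near $\Omega$, and let $L=1$. There are $c,C,\varepsilon_0>0$ such that the following holds. Suppose that
$$
\exp(-T^{-c})\le\varepsilon\le\varepsilon_0,\qquad n=\log(1/\varepsilon),\qquad \tau=\sqrt{\log n},
$$
and that $N,m\ge n^C$ and $\eta\le n^{-C}$. Then, with probability at least $1-n^{-3}$,
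$$
\|f_{\theta_k}-f_h^K\|_{C^2}\le\frac{n^C}{\sqrt{\eta k}}\qquad\text{whenever }0<\eta k\le\varepsilon^{-2}.
$$
The same holds for each fixed $L\ge2$ if $n^C\varepsilon^{-2}\le m\le\exp(n^3)$.

*Proof.* The choice $\Lambda=n^3$ satisfies (2). Take $c<\min\{1/(3C_2),1/q\}$. Then $T\le\Lambda^{-C_2}$. By (1), $f_h^K$ is an $\varepsilon$-target if $\varepsilon_0$ is small. Apply Theorem 3.1. ∎

At the end of the window the error is $\varepsilon$, up to logarithms.

### 3.2 The Discrepancy between $f_\theta$ and $f$

Corollary 3.2 uses the slowly growing initialization scale $\sqrt{\log\log(1/\varepsilon)}$. With unit variance, training still recovers every coefficient of the IMDE.

**Corollary 3.3.** Let $f$ be real analytic near $\Omega$, and let $L=\tau=1$. Fix $S$, an integer $J\ge0$, and numbers $\beta>2J+3$ and $\delta>0$. Suppose that $\eta\le h^\delta$ and $N,m\ge h^{-\delta}$. With probability tending to one as $h\to0$,
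$$
\|f_{\theta_k}-f_h^J\|_{C^2}\le Ch^{J+1}\qquad\text{whenever }h^{-2J-3}\le\eta k\le h^{-\beta}.
$$
The same holds for each fixed $L\ge2$ if $h^{-\beta-1}\le m\le h^{-2\beta}$.

*Proof.* Apply Theorem 3.1 with $\varepsilon=h^{\beta/2}$, $g^*=f_h^{\lceil\beta\rceil}$ and $\Lambda=n\exp(\log^2n)=h^{-o(1)}$. In the stated range the distance to $g^*$ is at most $h^{J+3/2-o(1)}$. Moreover, $\|g^*-f_h^J\|_{C^2}=O(h^{J+1})$. ∎

If the method has order $p$ and leading local error $h^{p+1}\delta_f$, then $f_h^p=f-h^p\delta_f$ (Zhu et al., 2022a, Theorem 3.2). Taking $J=p$, the trained network therefore satisfies
$$
f_{\theta_k}=f-h^p\delta_f+O(h^{p+1}).
$$
Its error has order exactly $p$ unless $\delta_f$ vanishes.

The estimate includes derivatives, so geometric properties of the formal series pass to the network. Suppose that $f$ is Hamiltonian and that $f_j$ is its first non-Hamiltonian IMDE coefficient. Let $\mathbb J$ be the standard symplectic matrix. In the window of Corollary 3.3 with $J=j$, the skew part of $\mathbb Jf_{\theta_k}'$ has size comparable to $h^j$. The trained field is then provably not Hamiltonian.

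### 3.3 Unlimited Training

The upper bound on the training time cannot be removed.

**Theorem 3.4.** Let $D=L=S=\tau=1$, $\Omega=[-2,2]$ and $f(y)=1-y^2$. Train through Heun's method,
$$
\Phi_{h,g}(x)=x+\tfrac h2\big(g(x)+g(x+hg(x))\big).
$$
There are absolute constants $h_0,\eta_0>0$ such that, for all $0<h\le h_0$ and $0<\eta\le\eta_0$, some finite $k_0=k_0(h,\eta)$ satisfies
$$
\lim_{m,N\to\infty}\ \mathbb P\Big(\max_{k\le k_0}\|f_{\theta_k}\|_{C^2}>\frac1{8\sqrt h}\Big)=1 .
$$

*Proof.* See Appendix B. ∎

For $L=1$, Theorem 3.1 puts no upper bound on $m$ or $N$, so both theorems apply to the same run. For small $h$, the network approaches the IMDE to any prescribed order and stays close until time $h^{-\beta}$. Up to that time its $C^2$ norm is $h^{-o(1)}$. At some later time its $C^2$ distance from $f_h^K$ exceeds $\frac18h^{-1/2}-C$, although the data are noiseless and the true field is a polynomial.

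### 3.4 Discussion on Conditions in Theorem 3.1

The data step $T$ must be small, as in Zhu et al. (2022a). Refining the solver does not replace this condition, since even exact flows alias at frequencies of order $1/T$.

The radius of analyticity depends on $m$ because tanh has poles and Gaussian weights are unbounded. For $L=1$, the real estimates are uniform in $m$.

The observations enter the proof only through the residual of $g^*$ at the samples. Arbitrary observation errors of root mean square size $T\varepsilon$ are therefore allowed, after replacing $\varepsilon$ by $2\varepsilon$.

## 4. Conclusion and Limitations

For analytic dynamics and small data steps, gradient descent on a Neural ODE provides the regularity needed for inverse modified error analysis and finds the IMDE. This description holds over a very long training window and can fail afterwards.

The results are asymptotic, and the exponents depend on the dimension and have not been optimized. We assume a small initial output layer and samples that fill a cube. Most neurons move little, so the results do not describe strong feature learning. Theorem 3.4 gives no upper estimate of the exit time and does not assert a departure in $C^0$. Stochastic optimizers, adaptive solvers and data from a single trajectory are not covered.

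## References

- Chartier, P., Hairer, E., and Vilmart, G. Numerical integrators based on modified differential equations. *Math. Comp.* 76, 2007.
- Chen, R. T. Q., Rubanova, Y., Bettencourt, J., and Duvenaud, D. Neural ordinary differential equations. *NeurIPS*, 2018.
- Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. *NeurIPS*, 2019.
- Chuharski, J., Xenakis, T., Murali, S., Edelman, A., and Rackauckas, C. V. Overcoming stiffness barriers in neural ODE training. arXiv:2612.50038, 2027.
- Du, Q., Gu, Y., Yang, H., and Zhou, C. The discovery of dynamics via linear multistep methods and deep learning: error estimation. *SIAM J. Numer. Anal.* 60, 2022.
- Hanke, M., Neubauer, A., and Scherzer, O. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* 72, 1995.
- Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
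- Jetter, K., Stöckler, J., and Ward, J. D. Error estimates for scattered data interpolation on spheres. *Math. Comp.* 68, 1999.
- Ji, Z. and Telgarsky, M. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.
- Keller, R. T. and Du, Q. Discovery of dynamics using linear multistep methods. *SIAM J. Numer. Anal.* 59, 2021.
- Kopell, N. Commuting diffeomorphisms. *Proc. Sympos. Pure Math.* 14, 1970.
- Lu, B.-Z. and Tsai, R. Artifacts of numerical integration in learning dynamical systems. arXiv:2507.14491, 2025.
- Marion, P., Wu, Y.-H., Sander, M. E., and Biau, G. Implicit regularization of deep residual networks towards neural ODEs. *ICLR*, 2024.
- Milnor, J. *Dynamics in One Complex Variable*, 3rd ed. Princeton University Press, 2006.
- Oymak, S. and Soltanolkotabi, M. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.
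- Terakawa, S., Matsubara, T., and Yaguchi, T. An error analysis framework for neural network modeling of dynamical systems. arXiv:2112.14014, 2021.
- Zhu, A., Jin, P., Zhu, B., and Tang, Y. On numerical integration in neural ordinary differential equations. *ICML*, 2022a. arXiv:2206.07335.
- Zhu, A., Wu, S., and Tang, Y. Error analysis based on inverse modified differential equations for discovery of dynamics using linear multistep methods and deep learning. arXiv:2209.12123, 2022b.
- Zhu, A., Bertalan, T., Zhu, B., Tang, Y., and Kevrekidis, I. G. Implementation and (inverse modified) error analysis for implicitly-templated ODE-nets. arXiv:2303.17824, 2023.

## Appendix A. Proof of Theorem 3.1

The constants $c,C>0$ depend only on the quantities fixed in Theorem 3.1 and may change between occurrences. We assume (2) and take $n$ large, so powers of $\Lambda$ absorb constant factors. Put $\Omega'=[-R-r/2,R+r/2]^D$, which contains $U$ for small $T$. The empirical inner product is
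$$
\langle u,v\rangle_N=\frac1N\sum_iu(x_i)\cdot v(x_i),
$$
with norm $\|\cdot\|_N$.

We use two classical facts about a polynomial of degree $\ell$ bounded by one on $[-1,1]$. Its derivative is bounded there by $\ell^2$ (Markov's inequality). On $[-1-\delta,1+\delta]$ it is bounded by $e^{\ell\sqrt{2\delta}}$ (Chebyshev's growth bound). Both apply one variable at a time.

### A.1 Properties of Runge–Kutta Methods

Let $\mu=\sum_i|b_i|+\max_i\sum_j|a_{ij}|$. The solver is itself a Runge–Kutta method with step $T$. Its coefficients satisfy $\sum_i\tilde b_i=1$, $\sum_i|\tilde b_i|\le\mu$ and $\sum_j|\tilde a_{ij}|\le\mu$, for every $S$. Define
$$
F(g)(x)=\frac{(\Phi_{h,g})^S(x)-x}{T}=\sum_i\tilde b_i\,g(v_i),\qquad v_i=x+T\sum_j\tilde a_{ij}\,g(v_j).
$$

**Lemma A.1.** Let $1\le H\le1/(2\mu\sqrt T)$ and $\|g\|_{C^2}\le H$. For $x\in\Omega$, the stage equations have a unique solution in $U$. For $u\in C^2(U)$, the following hold on $\Omega$:
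$$
\begin{aligned}
|F(g)|&\le\mu\|g\|_{C^0}, & |F'(g)u|&\le C\|u\|_{C^0},\\
|F'(g)u-u|&\le CTH\|u\|_{C^1},\qquad & |F''(g)(u,u)|&\le CT\|u\|_{C^1}^2 .
\end{aligned}
$$

*Proof.* The stage map takes values within $\mu TH\le\sqrt T/2$ of $x$, and its Lipschitz constant is at most $1/2$. This gives existence, uniqueness and twice differentiable dependence on $g$.

Let dots denote derivatives along $g+tu$ at $t=0$, and put $K_j=(g+tu)(v_j)$. Then
$$
\dot K_j=u(v_j)+g'\dot v_j,\qquad \ddot K_j=2u'\dot v_j+g''(\dot v_j,\dot v_j)+g'\ddot v_j .
$$
Also $|\dot v_i|\le\mu T\max_j|\dot K_j|$ and $|\ddot v_i|\le\mu T\max_j|\ddot K_j|$. Absorbing the terms containing $g'$ gives
$$
|\dot K_j|\le2\|u\|_{C^0},\qquad |\ddot K_j|\le CT\|u\|_{C^1}^2 .
$$
It follows that $|\dot K_j-u(x)|\le CTH\|u\|_{C^1}$. Sum with the weights $\tilde b_j$. ∎

### A.2 A Sampling Inequality

Let $\mathcal G(\Gamma)$ be the set of smooth fields $v$ on $\Omega'$ such that
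$$
|\partial^\alpha v|\le\Gamma^{|\alpha|+1}(|\alpha|!)^2\quad\text{for all multi-indices }\alpha .
$$

**Lemma A.2.** There is a constant $C_0$ with the following property. If $\Gamma\ge\Lambda$, $T\le\Gamma^{-C_0}$ and $N\ge\Gamma^{C_0}$, then with probability at least $1-e^{-\Gamma}$,
$$
\|v\|_{C^2}\le\Gamma^{C_0}\big(\|v\|_N+\varepsilon\big)\qquad\text{for all }v\in\mathcal G(\Gamma).
$$

*Proof.* Expand $v$ in tensor Chebyshev polynomials on $\Omega'$, with coefficients $c_\nu$. After the cosine substitution, a $j$-th derivative in one angle is a sum of at most $j^j$ terms, each bounded by $(C\Gamma)^{j+1}j^{2j}$. Integration by parts gives $|c_\nu|\le C\Gamma(C\Gamma j^3/|\nu|_\infty)^j$. Optimizing in $j$ yields
$$
|c_\nu|\le C\Gamma\exp\big(-c(|\nu|_\infty/\Gamma)^{1/3}\big).
$$
Let $P$ be the truncation to $|\nu|_\infty\le\ell=\lceil\Gamma^7\rceil$. In the tail, $(|\nu|_\infty/\Gamma)^{1/3}\ge|\nu|_\infty^{2/7}\ge\Gamma^2$. Markov's inequality, applied termwise, therefore gives $\|v-P\|_{C^2}\le e^{-\Gamma}\le\varepsilon$.

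For large $C_0$ we have $\sqrt T\le\ell^{-2}$. The two polynomial inequalities then give $\|P\|_{C^2}\le C\ell^4\sup_\Omega|P|$.

Divide $\Omega$ into $(4D\ell^2)^D$ equal cubes. On each, $P$ varies by at most $\frac12\sup_\Omega|P|$. By Chernoff's bound, with the stated probability every cube receives at least half its expected number of samples. Considering a cube where $|P|$ attains its maximum gives $\sup_\Omega|P|\le C\ell^D\|P\|_N$. Combining the estimates proves the lemma. ∎

### A.3 Regularity of the Hidden Layers

For $m\ge\Lambda$, the standard bound for Gaussian matrices gives, with failure probability at most $Ce^{-cm}$,
$$
\|W_0^1\|_{\rm op}\le3\tau\sqrt m,\qquad \|W_0^l\|_{\rm op}\le3\sqrt m\quad(l\ge2). \tag{3}
$$

**Lemma A.3.** Let $s=\Lambda^\kappa$ with $\kappa\ge1$ fixed, and let constants depend on $\kappa$. Assume $m\ge\Lambda$, and also $m\le e^\Lambda$ if $L\ge2$. With probability at least $1-C\Lambda^{-2}$, every $W$ with $|W-W_0|\le s$ satisfies the following.

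(a) $\|\partial_x^\alpha\partial_W^i\psi_W\|_{\rm op}\le\Lambda^{C(|\alpha|+1)}(|\alpha|!)^2$ on $\Omega'$, for $i\le2$ and all $\alpha$.

(b) $\psi_W$ is holomorphic and $|\psi_W|\le1$ on $\mathcal B(\Omega,(\Lambda\log m)^{-C})$.

(c) $|\psi_W-\psi_{W_0}|\le Cs/\sqrt m$ on $\Omega'$.

*Proof.* On the strip $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh z|\le1$ and $|\tanh'z|\le2$. Let $\omega_j$ and $\omega_{j,0}$ be the rows of $W^1$ and $W_0^1$. By a first-moment bound, with failure probability at most $C\Lambda^{-2}$,
$$
\frac1m\sum_je^{2|\omega_{j,0}|/\tau}\le\Lambda^2 . \tag{4}
$$
In particular, $\max_j|\omega_j|\le s+\tau\log(m\Lambda^2)$.

*One hidden layer.* Assertions (b) and (c) now follow directly. The function $\tanh(\omega\cdot\bar x)$ stays holomorphic and bounded by one under complex perturbations of $x\in\Omega'$ of size $c/(1+|\omega_j|)$ and of $\omega=\omega_j$ of size $c$. By Cauchy's estimate, its derivatives of the type in (a), with $a=|\alpha|$, are bounded by
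$$
C^{a+1}a!\,(1+|\omega_j|)^a\le(Cs\tau)^{a+1}(a!)^2e^{|\omega_{j,0}|/\tau}.
$$
Here we used $t^a\le a!\,e^t$. Taking the root mean square over $j$ and using (4) proves (a).

*Several hidden layers.* Let $\mathcal N(\rho)$ be the product of $\mathcal B(\Omega',\rho)$ with the complex $\rho$-neighborhood of the real ball $|W-W_0|\le s$. Put $z_W^l=W^l\bar\psi_W^{l-1}$. We show by induction that, for some $\rho_l=\Lambda^{-C}$,
$$
\max_j|\operatorname{Im}z^l_{W,j}|\le\pi/4,\qquad |z_W^l-z_{W_0}^l|\le Cs\qquad\text{on }\mathcal N(\rho_l). \tag{5}
$$
These bounds imply that, on $\mathcal N(\rho_l)$, the map $\psi^l$ is jointly holomorphic, $|\psi^l|\le1$, and $|\psi_W^l-\psi_{W_0}^l|\le Cs/\sqrt m$.

For $l=1$, (5) follows from the bound on the rows and $\log m\le\Lambda$. Suppose it holds at level $l$. By (3), its second inequality holds at level $l+1$ on $\mathcal N(\rho_l)$.

Condition on the first $l$ initial layers. The $L^2$ norm of $z_{W_0,j}^{l+1}$ over $\mathcal B(\Omega',\rho_l)$ is a $C$-Lipschitz function of a standard Gaussian row, with mean at most $C$. By Gaussian concentration, all $m$ of these norms are at most $\Lambda$, with failure probability at most $me^{-c\Lambda^2}$. The mean value inequality then gives $|z_{W_0,j}^{l+1}|\le C\Lambda\rho_l^{-D}$ on $\mathcal B(\Omega',\rho_l/2)$.

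Thus each $z_{W,j}^{l+1}$ is bounded by $\Lambda^C$ on $\mathcal N(\rho_l/2)$ and is real at real points. Cauchy's estimate on complex lines gives the first inequality of (5) for a smaller $\rho_{l+1}=\Lambda^{-C}$. This completes the induction and proves (b) and (c). Cauchy's estimate on $\mathcal N(\rho_L)$ gives (a). ∎

### A.4 Approximation near the Initialization

We first represent analytic functions using weights of size only $\log\log(1/\varepsilon)$.

**Lemma A.4.** Let $g$ be a scalar function, holomorphic and bounded by $M$ on $\mathcal B(\Omega,r)$ and real at real points. There is a signed measure $\nu$ on $\mathcal Q=[-\Xi,\Xi]^{D+1}$, with $\Xi=C\log n$ and total variation at most $n$, such that
$$
\Big|g(x)-\int\tanh(\omega\cdot\bar x)\,d\nu(\omega)\Big|\le\varepsilon^2\qquad(x\in\Omega).
$$

*Proof.* *Step 1: an analytic cutoff.* Let $\varphi(z)=c_0e^{-\cosh z}$, normalized to have integral one on $\mathbb R$. For $|y|\le1$ we have $|\varphi(t+iy)|\le c_0\exp(-e^{|t|}/4)$, and the integral over $\mathbb R+iy$ is also one. Put $\lambda=C'\log n$ with $C'$ large, and define the entire function
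$$
\chi_a(z)=\int_{-a}^a\lambda\,\varphi(\lambda(z-t))\,dt .
$$
For $|\operatorname{Im}z|\le1/\lambda$,
$$
\big|\chi_a(z)-\mathbf 1_{[-a,a]}(\operatorname{Re}z)\big|\le C\exp\Big(-\tfrac14e^{\lambda\left||\operatorname{Re}z|-a\right|}\Big). \tag{6}
$$

*Step 2: a Fourier representation.* The Chebyshev coefficients of $g$ decay geometrically. Truncation gives a polynomial $P$ of degree at most $Cn$ with $|P-g|\le\varepsilon^3$ on $\Omega$. It satisfies $|P|\le C$ on $\mathcal B(\Omega,r_1)$ for some fixed $r_1>0$, and $|P(z)|\le(C+C|z|)^{Cn}$ everywhere. Set
$$
\tilde P(z)=P(z)\prod_i\chi_{R+r_1/4}(z_i).
$$
By (6), $|\tilde P-g|\le2\varepsilon^3$ on $\Omega$.

Suppose that $|\operatorname{Im}z|_\infty\le1/\lambda$, and put $t=|\operatorname{Re}z|_\infty-R-r_1/4$. If $t\le r_1/4$, then $|\tilde P(z)|\le C$. Otherwise, for $C'$ large,
$$
|\tilde P(z)|\le(C+Ct)^{Cn}\exp(-n^{C't}/4)\le e^{-t}.
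$$
Shifting contours in the Fourier transform therefore gives
$$
\tilde P(x)=\int_{\mathbb R^D}\hat p(\xi)e^{i\xi\cdot x}\,d\xi,\qquad |\hat p(\xi)|\le Ce^{-|\xi|/\lambda}.
$$

*Step 3: plane waves.* For $\xi\ne0$, put $E(t)=e^{i|\xi|t}\chi_{R\sqrt D+1}(t)$ and $y=1/(2\lambda)$. Apply the residue theorem to $\zeta\mapsto E(\zeta)\coth(\pi\lambda(t-\zeta))$ on the strip $|\operatorname{Im}\zeta|\le y$. The only pole is $\zeta=t$, and on the boundary lines coth becomes tanh. Hence, for real $t$,
$$
E(t)=\int_{\mathbb R}\frac{E(b+iy)-E(b-iy)}{4iy}\,\tanh\big(\pi\lambda(t-b)\big)\,db .
$$
Take $t=\xi\cdot x/|\xi|$ and restrict the integral to $|b|\le R\sqrt D+2$. This gives a complex measure on the weights $\omega=\pi\lambda(\xi/|\xi|,-b)\in\mathcal Q$, with total variation at most $C\lambda e^{|\xi|/(2\lambda)}$. By (6), it represents $e^{i\xi\cdot x}$ on $\Omega$ with error at most $C\lambda e^{|\xi|/(2\lambda)}\varepsilon^3$.

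Integrate against $\hat p$ and take the real part. The resulting measure has total variation at most $C\lambda^{D+1}\le n$, and the total error is at most $C\lambda^{D+1}\varepsilon^3\le\varepsilon^2$. ∎

The next lemma transfers this representation to the actual neurons, even after they have moved.

**Lemma A.5.** Let $g$ be a vector field whose components are as in Lemma A.4. There is $B=\Lambda^C$ such that, for $s\ge1$ and $m\ge Bs^2$, the following holds with probability at least $1-Be^{-m/B}$. For every $W^1$ with $|W^1-W_0^1|\le s$, some $A^*$ satisfies
$$
|A^*|\le B,\qquad \sup_\Omega|A^*\psi_W^1-g|\le C\varepsilon^2 .
$$

*Proof.* It suffices to treat one component. Let $\ell=\lceil n^2\rceil$. Since tanh is bounded on a fixed strip, it has a polynomial approximation of degree $\ell$ on $[-C\Xi,C\Xi]$ with error at most $C\Xi e^{-c\ell/\Xi}\le\varepsilon^3$. So, for each $x\in\Omega$, the function $\omega\mapsto\tanh(\omega\cdot\bar x)$ is within $\varepsilon^3$ of a polynomial of degree $\ell$ on $\mathcal Q$.

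Divide $\mathcal Q$ into cubes of side $\delta=\Xi/(2(D+1)\ell^2)$. Call a set of neurons a *transversal* if it contains exactly one row $\omega_j$ from each cube. Markov's inequality gives
$$
\sup_{\mathcal Q}|P|\le2\max_j|P(\omega_j)|
$$
for every transversal and every polynomial $P$ of degree at most $\ell$. By the Hahn–Banach theorem, there are coefficients $c_j$ on the transversal such that
$$
\sum_j|c_j|\le2n,\qquad \sum_jc_jP(\omega_j)=\int P\,d\nu\quad\text{for all such }P .
$$
Thus $\sum_jc_j\tanh(\omega_j\cdot\bar x)$ approximates $g$ within $\varepsilon^2+3n\varepsilon^3\le2\varepsilon^2$.

Inside each cube, consider the concentric cube of side $\delta/2$. By (2), an initial row falls in it with probability at least
$$
p=\Big(\frac{\delta}{2\tau\sqrt{2\pi}}\,e^{-\Xi^2/(2\tau^2)}\Big)^{D+1}\ge\Lambda^{-C}.
$$
By Chernoff's bound, with the stated probability each smaller cube contains at least $mp/2$ initial rows. At most $16s^2/\delta^2$ rows move by $\delta/4$ or more. This number is at most $mp/4$ if $B$ is large enough.

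The current rows therefore contain at least $mp/4$ disjoint transversals. Average their coefficient vectors and multiply by $\sqrt m$. The result has the same error bound. Since the supports are disjoint, its norm is at most $4n/\sqrt p\le\Lambda^C$. ∎

**Lemma A.6.** Let $L\ge2$. There is $B=\Lambda^C$ such that, if $B\le m\le e^\Lambda$, then with probability at least $1-C\Lambda^{-2}$ some $A^*$ satisfies
$$
|A^*|\le B,\qquad \sup_\Omega|A^*\psi_{W_0}-g^*|\le C\varepsilon^2+B/\sqrt m .
$$

*Proof.* For a standard Gaussian $X$, define
$$
q_1(x)=\mathbb E\tanh^2(\tau|\bar x|X),\quad q_{l+1}=\mathbb E\tanh^2\big(\sqrt{1+q_l}\,X\big),\quad c_l=\mathbb E\tanh'\big(\sqrt{1+q_l}\,X\big).
$$
For any real function $w$ with $|w|\le1$, the Gaussian density formula extends $t\mapsto\mathbb E\,w(\sqrt tX)$ holomorphically to $\operatorname{Re}t>0$. The extension is bounded by $\sqrt2$ for $|\arg t|\le\pi/3$. Hence $q_l$ and $c_l$ are holomorphic and bounded on a fixed neighborhood of $\Omega$, uniformly in $\tau$.

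At real points, $c\le c_l\le1$. So $g^*/(c_1\cdots c_{L-1})$ is holomorphic and bounded on a smaller fixed neighborhood. Lemma A.5, with $s=1$, approximates it within $C\varepsilon^2$ by $A^1\psi^1_{W_0}$. Here $|A^1|\le\Lambda^C$, and $A^1$ depends only on $W_0^1$.

Let $\tilde W^{l+1}$ be $W_0^{l+1}$ without its bias column, with rows $w_j$, and let $b_j$ be the biases. Define $A^{l+1}=m^{-1/2}A^l(\tilde W^{l+1})^\top$. By (3), $|A^{l+1}|\le3|A^l|$. At the initial weights,
$$
A^{l+1}\psi^{l+1}(x)=\frac1m\sum_j(A^lw_j)\tanh\big(w_j\cdot\psi^l(x)+b_j\big).
$$
Conditionally on the lower layers, the summands are independent and sub-Gaussian with scale $C|A^l|$. By Gaussian integration by parts, their mean is
$$
\mathbb E\tanh'\big(\sqrt{1+|\psi^l(x)|^2}\,X\big)\;A^l\psi^l(x).
$$
Similarly, $|\psi^{l+1}(x)|^2$ is an average of conditionally independent variables in $[0,1]$ with mean $\mathbb E\tanh^2(\sqrt{1+|\psi^l(x)|^2}X)$. The average $|\psi^1(x)|^2$ has mean $q_1(x)$.

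Apply Hoeffding's inequality on a grid of mesh $1/m$ in $\Omega$. With failure probability at most $Cm^De^{-c\Lambda^2}$, induction on $l$ gives at all grid points
$$
\big||\psi^l|^2-q_l\big|\le\frac{C\Lambda}{\sqrt m},\qquad |A^{l+1}\psi^{l+1}-c_lA^l\psi^l|\le\frac{\Lambda^C}{\sqrt m}.
$$
Thus $A^*=A^L$ has the required accuracy on the grid. By (3), the function $A^L\psi^L-g^*$ is $\Lambda^C$-Lipschitz, so the estimate extends to $\Omega$. ∎

### A.5 Estimation of the Path Length

In the next lemma, the comparison matrix $A^*$ may depend on $\theta$ in an arbitrary way.

**Lemma A.7.** Let $B\ge1$, $n\ge1$, $\varepsilon=e^{-n}$ and $s\ge1300Bn^2$. Let $\mathcal L\ge0$ be $C^2$ on $\mathcal K=\{|\theta-\theta_0|\le s\}$, with $|A_0|\le1$ and $\mathcal L(\theta_0)\le\varepsilon^{-1}$. Assume that $\eta|\nabla\mathcal L|\le1$ and $\eta\|\nabla^2\mathcal L\|_{\rm op}\le1$ on $\mathcal K$. Assume also that, for each $\theta\in\mathcal K$ with $\mathcal L(\theta)>50\varepsilon^2$, some $A^*$ satisfies
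$$
|A^*|\le B,\qquad \langle\nabla_A\mathcal L(\theta),A-A^*\rangle\ge\mathcal L(\theta). \tag{7}
$$
Then, for $0<\eta k\le\varepsilon^{-2}$, we have $\theta_k\in\mathcal K$ and
$$
\mathcal L(\theta_k)\le\max\Big\{50\varepsilon^2,\ \frac{18Bs}{\eta k}\Big\}.
$$

*Proof.* Write $\mathcal L_j=\mathcal L(\theta_j)$, $d_j=\eta|\nabla\mathcal L(\theta_j)|$ and $s_k=\sum_{j<k}d_j$. We prove $s_k\le s-1$ by induction. Suppose this holds for $k$, and that $\eta(k+1)\le\varepsilon^{-2}$. Since $d_k\le1$, the first $k+1$ steps lie in $\mathcal K$. Taylor's theorem gives
$$
\mathcal L_{j+1}\le\mathcal L_j-\frac{d_j^2}{2\eta}\qquad(j\le k). \tag{8}
$$
So the indices $j\le k$ with $\mathcal L_j>50\varepsilon^2$ form an initial segment $j<j_*$.

For these indices, (7) implies $-\eta\langle\nabla_A\mathcal L,A_j\rangle\le Bd_j$. Therefore
$$
|A_{j+1}|^2\le|A_j|^2+2Bd_j+d_j^2\le|A_j|^2+3Bd_j .
$$
It follows that $|A_j|^2\le4Bs$, and hence $|A_j-A^*|\le3\sqrt{Bs}$. Using (7) again gives $d_j\ge\eta\mathcal L_j/(3\sqrt{Bs})$. Substituting this in (8), once or twice, yields
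$$
\mathcal L_{j+1}\le\mathcal L_j\Big(1-\frac{d_j}{6\sqrt{Bs}}\Big),\qquad \mathcal L_{j+1}\le\mathcal L_j-\frac{\eta\mathcal L_j^2}{18Bs}. \tag{9}
$$

For $j<j_*$, the first inequality gives $\varepsilon^2<\mathcal L_j\le\varepsilon^{-1}\exp(-s_j/(6\sqrt{Bs}))$. Thus
$$
s_j\le18n\sqrt{Bs}\le s/2 ,
$$
and so $s_{j_*}\le s/2+1$. For the remaining indices, (8) and the Cauchy–Schwarz inequality give
$$
\sum_{j=j_*}^kd_j\le\big(100\,\eta(k+1)\varepsilon^2\big)^{1/2}\le10 .
$$
Hence $s_{k+1}\le s/2+11\le s-1$, which closes the induction.

By the second inequality in (9), $1/\mathcal L_j$ increases by at least $\eta/(18Bs)$ per step until $\mathcal L_j\le50\varepsilon^2$. Together with (8), this proves the bound on the loss. ∎

### A.6 Completion of the Proof

*Choice of constants.* Each of the following is a fixed power of $\Lambda$, chosen in this order and before $C_2$.

1. Take $B$ from Lemma A.5 if $L=1$, and from Lemma A.6 otherwise.
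2. Take $s\ge1300Bn^2$, and let $\mathcal K$ be the ball of Lemma A.7.
3. Using Lemma A.3(a) and Cauchy's estimate for $g^*$, take $\Gamma\ge\Lambda$ such that $f_\theta-g^*$ and $(A-A^*)\psi_W$ belong to $\mathcal G(\Gamma)$ whenever $\theta\in\mathcal K$ and $|A^*|\le B$.
4. Take $H$ bounding the $C^2$ norms of $g^*$, of $f_\theta$, and of the first two $\theta$-derivatives of $f_\theta$ in unit directions, for all $\theta\in\mathcal K$.

For $C_2$ large, all the lemmas apply, and their total failure probability is at most $C\Lambda^{-2}\le1/\Lambda$. We work on the event where they hold. For every $\theta\in\mathcal K$, there is then $A^*$ with
$$
|A^*|\le B,\qquad \sup_\Omega|A^*\psi_W-g^*|\le\varepsilon .
$$
For $L=1$ this is Lemma A.5. For $L\ge2$ it follows from Lemmas A.6 and A.3(c), since $m\ge\Lambda^{C_2}\varepsilon^{-2}$.

*The solver is close to the identity.* Lemmas A.1 and A.2, with $C_2$ large, give
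$$
\|F'(g)v-v\|_N\le CTH\,\Gamma^{C_0}(\|v\|_N+\varepsilon)\le\tfrac1{10}(\|v\|_N+\varepsilon)
$$
for all $\|g\|_{C^2}\le H$ and $v\in\mathcal G(\Gamma)$. Fix $\theta\in\mathcal K$ and set
$$
u=f_\theta-g^*,\qquad \tilde u=(A-A^*)\psi_W,\qquad \varrho=F(f_\theta)-\frac{\phi_T-\mathrm{id}}T .
$$
Then $\mathcal L=\frac12\|\varrho\|_N^2$ and $\|\tilde u-u\|_N\le\varepsilon$. Integrating $F'$ along the segment from $g^*$ to $f_\theta$, and using that $g^*$ is an $\varepsilon$-target, we obtain
$$
\|\varrho-u\|_N\le\tfrac1{10}\|u\|_N+\tfrac{11}{10}\varepsilon .
$$
In particular, $\|u\|_N\le\frac{10}9\|\varrho\|_N+\frac{11}9\varepsilon$. Taking $g=f_\theta$ and $v=\tilde u$ gives
$$
\|F'(f_\theta)\tilde u-u\|_N\le\tfrac1{10}\|u\|_N+\tfrac{12}{10}\varepsilon .
$$
If $\mathcal L>50\varepsilon^2$, then $\|\varrho\|_N>10\varepsilon$, and these estimates combine to
$$
\|F'(f_\theta)\tilde u-\varrho\|_N\le\tfrac29\|\varrho\|_N+2.6\,\varepsilon\le\tfrac12\|\varrho\|_N . \tag{10}
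$$
Consequently,
$$
\langle\nabla_A\mathcal L,A-A^*\rangle=\langle\varrho,F'(f_\theta)\tilde u\rangle_N\ge\tfrac12\|\varrho\|_N^2=\mathcal L ,
$$
which is (7).

*Conclusion.* The chain rule and Lemma A.1 bound the gradient and Hessian of $\mathcal L$ on $\mathcal K$ by a fixed power of $H$. The conditions on $\eta$ therefore hold for $C_2$ large. Since $|f_{\theta_0}|\le1$, we also have $\mathcal L(\theta_0)\le C\le\varepsilon^{-1}$.

Lemma A.7 now keeps $\theta_k$ in $\mathcal K$, where $|A|\le s+1$. The first conclusion follows from Lemma A.3(b) and the choice of $H$. Finally, $\varepsilon\le(\eta k)^{-1/2}$, so Lemmas A.2 and A.7 give
$$
\|f_{\theta_k}-g^*\|_{C^2}\le C\Gamma^{C_0}\big(\sqrt{\mathcal L(\theta_k)}+\varepsilon\big)\le\Lambda^{C_1}(\eta k)^{-1/2}. \qquad∎
$$

## Appendix B. Proof of Theorem 3.4

Put $t=\tanh h<1/3$. The exact flow is $\phi_h(x)=(x+t)/(1+tx)$. For a field $g$, write $G=\mathrm{id}+hg$. Heun's method is then $\frac12(\mathrm{id}+G\circ G)$. With $Z=2\phi_h-\mathrm{id}$, the residual and its derivative are
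$$
\varrho_g=\frac{G\circ G-Z}{2h},\qquad F'(g)u=\tfrac12\big((G'\circ G)\,u+u\circ G\big). \tag{11}
$$
We show that a bounded set of fields contains no exact fit, and then that it contains no critical point of the population loss. Gradient descent must therefore leave it.

### B.1 Nonexistence of an Exact Fit

**Lemma B.1.** No increasing $C^1$ map $G:[-1,1]\to[-1,1]$ satisfies $G\circ G=Z$.

*Proof.* In the coordinate $y=1+tx$,
$$
Z(y)=4-y-\frac{b^2}y,\qquad b=\sqrt{2(1-t^2)} .
$$
The fixed points are $y_\pm=1\pm t$. Their multipliers are $Z'(y_-)>1$ and $\sigma=Z'(y_+)=(1-3t)/(1+t)\in(0,1)$. The critical values $v=4-2b$ and $v'=4+2b$ satisfy $y_+<v<b<v'$.

*An inverse branch.* The map $Z$ sends the upper half of the disc $|y|<b$ conformally onto the upper half-plane $\mathbb H$. Its inverse $V$ extends to a bounded continuous injection of $\overline{\mathbb H}$ into itself. It maps $(v,v')$ onto the open upper semicircle. It is locally biholomorphic at every real point other than $v$ and $v'$, and $|V'|\to\infty$ at $v$.

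The point $y_-$ is attracting for $V$. By Vitali's theorem it attracts all of $\mathbb H$, and it also attracts $(y_-,y_+)$. An orbit starting in $(y_+,v]$ increases until it enters $(v,b]$, and from the next step on it lies in $\mathbb H$. Such an orbit converges to $y_-$, meets $v$ at most once, and never meets $v'$.

*Linearization at $y_+$.* By Koenigs' theorem (Milnor, 2006, §8), a holomorphic germ with multiplier of modulus different from $0$ and $1$ is locally conjugate to its linear part. So there is a real holomorphic germ $\Psi$ with
$$
\Psi(0)=y_+,\qquad \Psi'(0)=1,\qquad \Psi(w/\sigma)=V(\Psi(w)).
$$
Extend it to $\overline{\mathbb H}$ by $\Psi(w)=V^j(\Psi(\sigma^jw))$ for large $j$. The extension is continuous, injective, and holomorphic in $\mathbb H$.

Every point in the image of the compact half-annulus $\{w\in\overline{\mathbb H}:1\le|w|\le1/\sigma\}$ is attracted to $y_-$. By compactness the convergence is uniform. Hence $\Psi(w)\to y_-$ as $w\to\infty$ in $\overline{\mathbb H}$.

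Since $Z^j(v)$ decreases to $y_+$, there is a unique $w_1>0$ with $\Psi(w_1)=v$. Let $\Sigma$ be the set of $w>0$ near which $\Psi'$ is unbounded in $\mathbb H$. The chain rule and the description of the orbits give
$$
\Sigma=\{w_1\sigma^{-j}:j\ge1\}. \tag{12}
$$

*The contradiction.* Suppose that $G$ exists. It fixes $y_\pm$, commutes with $Z$ and $V$, and satisfies $G'(y_\pm)^2=Z'(y_\pm)$. In a Koenigs coordinate at either endpoint, it commutes with a linear contraction $w\mapsto aw$. Thus, in that coordinate,
$$
G(w)=a^{-j}G(a^jw)\longrightarrow G'(0)\,w ,
$$
so $G$ is linear. At $y_-$, this shows that $G$ extends biholomorphically to a complex neighborhood. At $y_+$, it gives
$$
G(\Psi(w))=\Psi(\sqrt\sigma\,w)
$$
for small $w<0$, and then for all $w<0$ by commutation.

By the identity theorem, this equation holds for all sufficiently large $w\in\overline{\mathbb H}$. For large $w>0$ we conclude that $w\in\Sigma$ if and only if $\sqrt\sigma\,w\in\Sigma$. This contradicts (12). ∎

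### B.2 Nonexistence of Critical Points

Let $H_0=1/(8\sqrt h)$, with $h$ small enough that $H_0\ge1$.

**Lemma B.2.** If $\|g\|_{C^1}\le H_0$, then the functional
$$
\ell_g(u)=\frac14\int_\Omega\varrho_g\,F'(g)u\,dx
$$
does not vanish identically on $C(U)$.

*Proof.* We have $G(\Omega)\subset U$ and $\frac12\le G'\le\frac32$. Extend $G$ to an increasing $C^1$ diffeomorphism of $\mathbb R$. Let $\varrho$ equal $\varrho_g$ on $\Omega$ and zero elsewhere. If $\ell_g=0$, then (11) and a change of variables give
$$
\varrho(x)=-\varrho(G(x))\,G'(G(G(x)))\,G'(x)\quad\text{for almost every }x . \tag{13}
$$
Define $w=\big(|\varrho|\,(G'\circ G)\,G'\big)^{1/2}$. By (13), $w=(w\circ G)\,G'$. So $w\,dx$ is a finite $G$-invariant measure.

Each component of the complement of the fixed point set of $G$ is a disjoint union of the iterates of one half-open interval. These iterates have equal measure, which must be zero. Hence $\varrho=0$ almost everywhere outside the fixed point set. On that set, (13) reads $(1+G'^2)\varrho=0$.

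By continuity, $G\circ G=Z$ on $\Omega$. Since $G$ is increasing and $Z$ fixes $\pm1$, the map $G$ also fixes $\pm1$. This contradicts Lemma B.1. ∎

### B.3 Completion of the Proof

Fix $h$ and $\eta$. Here $C$ denotes an absolute constant. All events below have probability tending to one as $m,N\to\infty$.

*A lower bound on the gradient.* Let $\mathcal C$ be the closure in $C^1(U)$ of $\{g:\|g\|_{C^2}\le H_0\}$. It is compact. By Lemma B.2 and the density of polynomials, each $g\in\mathcal C$ admits a polynomial $u$ with $\ell_g(u)>3$. This condition is open in $g$, so finitely many polynomials $u_1,\dots,u_I$ suffice for all of $\mathcal C$.

The corresponding integrands are uniformly bounded and equicontinuous. By the uniform law of large numbers,
$$
\max_i\langle\varrho_g,F'(g)u_i\rangle_N\ge2\qquad\text{for all }g\in\mathcal C .
$$
Apply Lemma A.5 to each $u_i$ on $[-3,3]\supset U$, with $s=1$ and a large fixed $n$. There is $B=B(h)$ such that, whenever $|W-W_0|\le1$, each $u_i$ can be replaced by some $A^{(i)}\psi_W$ with $|A^{(i)}|\le B$, changing these inner products by at most one. Since $\langle\varrho_g,F'(g)A^{(i)}\psi_W\rangle_N=\langle\nabla_A\mathcal L,A^{(i)}\rangle$ for $g=f_\theta$, we obtain
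$$
|\nabla_A\mathcal L(\theta)|\ge1/B\qquad\text{if }\ \|f_\theta\|_{C^2}\le H_0\ \text{ and }\ |W-W_0|\le1 . \tag{14}
$$

*Descent.* By the law of large numbers, $m^{-1}\sum_j(1+|\omega_{j,0}|)^4\le C$. Hence, for $|W-W_0|\le1$, the map $W\mapsto\psi_W$ is bounded by $C$ and is $C$-Lipschitz into $C^2(U)$.

Fix $k_0$, and suppose that $\|f_{\theta_k}\|_{C^2}\le H_0$ for all $k\le k_0$. At these iterates, (11) gives
$$
|\nabla_A\mathcal L|\le CH_0,\qquad |\nabla_W\mathcal L|\le CH_0|A|/\sqrt m .
$$
So $|A_k|=O(1)$ and $|W_k-W_0|=O(m^{-1/2})$, with constants depending on $h$, $\eta$ and $k_0$. In particular, (14) applies for large $m$.

For $k<k_0$, the field $A_{k+1}\psi_{W_k}$ differs from $f_{\theta_{k+1}}$ by $o(1)$ in $C^2$. The segment joining it to $f_{\theta_k}$ therefore lies in the $C^2$ ball of radius $2H_0$. Lemma A.1 applies on this ball, because $\mu=2$ for Heun's method. It bounds the Hessian of $\mathcal L$ with respect to $A$ along the segment by $C(1+hH_0)\le C$.

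Consequently, if $\eta$ is below an absolute constant $\eta_0$, then (14) gives
$$
\mathcal L(\theta_{k+1})=\mathcal L(A_{k+1},W_k)+o(1)\le\mathcal L(\theta_k)-\frac{\eta}{2B^2}+o(1).
$$
Since $\mathcal L\ge0$ and $\mathcal L(\theta_0)\le C$, this is impossible for large $m$ once $k_0>4CB^2/\eta$. Some iterate with $k\le k_0$ must therefore satisfy $\|f_{\theta_k}\|_{C^2}>H_0$. ∎
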